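# Relaxed-Inertial Proximal Point Algorithms with Local Proximal Steps for Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed-inertial proximal point algorithm of Grad, Lara and Marcavillaca needs a global minimizer of a nonconvex subproblem in each iteration. We show that approximate stationary points can be used instead, on any closed convex feasible set in $\mathbb R^n$. The bifunction is assumed to be strongly quasiconvex in its second variable with modulus $\gamma$, to satisfy a Lipschitz-type condition with constant $\eta$, and to have a Minty solution. Under bounds on the inertia, the relaxation and the errors, we prove two convergence theorems. If $\gamma\ge12\eta$, any nonsummable step sizes are admissible. For arbitrary $\gamma,\eta>0$, small, slowly varying, nonsummable step sizes suffice, provided each subproblem output is no worse than the previous proximal point. This second theorem requires either that the bifunction be hypomonotone or that its first variable be fixed at the previous proximal point. In the latter case the step size bound has order $\gamma^2/\eta^3$ as $\gamma/\eta\to0$, and a planar example shows that this is optimal under our assumptions up to a squared logarithm.

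**Keywords:** Proximal point algorithms; inertial algorithms; equilibrium problems; strong quasiconvexity; stationary points

## 1 Introduction

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and $f:K\times K\to\mathbb R$, we consider the *equilibrium problem* [4]

$$\text{find }\bar x\in K:\quad f(\bar x,y)\ge0,\ \ \forall y\in K. \tag{EP}$$

Mixed variational inequalities and their inverse counterparts correspond, respectively, to

$$f(x,y)=\langle T(x),y-x\rangle+\varphi(y)-\varphi(x),\qquad f(x,y)=\langle x,T(y)-T(x)\rangle+\varphi(y)-\varphi(x). \tag{1.1}$$

Iusem and Lara [9] studied a proximal point method for pseudomonotone bifunctions that satisfy a Lipschitz-type condition with constant $\eta$ and are strongly quasiconvex [15] in the second variable with modulus $\gamma$. Grad, Lara and Marcavillaca [8] added inertia and relaxation. Their convergence results [8, Theorems 11 and 18] require $K$ to be an affine subspace and the step sizes to lie between $1/(\gamma-8\eta)$ and $1/(4\eta)$, so that $\gamma>12\eta$. A double-inertial variant appears in [18]. Després and Pischke [6, 7] extended [9] to Hadamard spaces and [8] to Hadamard manifolds, with explicit rates and fewer continuity assumptions, again for $\gamma>12\eta$.

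The proximal step of [7, 8] asks for a *global* minimizer of $f(y,\cdot)+\frac1{2\beta}\|\cdot-y\|^2$. This function need not be quasiconvex, and it can have nonglobal local minimizers however small $\beta$ is. The experiments in [8] use the local solver `fmincon`, whose output the theory therefore does not cover in general.

Proximal methods based on approximate stationarity are known for quasiconvex, strongly quasiconvex and quasar-convex minimization [14, 2, 10], and for star-monotone inclusions and related minimax problems [5]. The problem (EP) has an additional difficulty. The function $f(y,\cdot)$ changes in each iteration and is in general not minimized at the solution, so a stationary step may move away from the solution.

The main contribution of this paper is to remove global minimization from the convergence theory of [8]. We allow any closed convex $K$, and we replace pseudomonotonicity and semicontinuity by the existence of a Minty solution. Under stated bounds on the inertia, the relaxation and the errors, we obtain the following.

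- For $\gamma\ge12\eta$, arbitrary approximate stationary points and arbitrary nonsummable step sizes can be used (Theorem 7). This includes large steps, for which alternative hypotheses were requested in [8, Example 26].
- For all $\gamma,\eta>0$, convergence holds with small, slowly varying, nonsummable steps if the local solver passes one descent test (Theorem 11). The original choice of the first variable needs hypomonotonicity here, while a lagged choice does not.
- The descent test cannot be omitted (Example 14). The step size bound for the lagged choice is optimal in our class up to a squared logarithm (Theorem 15).

The main tool for the second result is a potential function that can be associated with every Lipschitz-type bifunction having a Minty solution (Proposition 9).

Section 2 collects preliminary facts. Section 3 presents the algorithm and its convergence analysis. Section 4 contains an application and the two counterexamples.

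## 2 Preliminaries and Basic Definitions

We write $P_K$ for the Euclidean projection onto $K$ and $t^+:=\max\{t,0\}$. A function $g:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if

$$g((1-t)x+ty)\le\max\{g(x),g(y)\}-\frac\gamma2t(1-t)\|x-y\|^2,\quad\forall x,y\in K,\ t\in[0,1].$$

A vector $p$ is a *Fréchet subgradient* of $g$ at $z\in K$ if $g(w)\ge g(z)+\langle p,w-z\rangle+o(\|w-z\|)$ as $w\to z$ in $K$. A *limiting subgradient* is a limit of Fréchet subgradients at points $z_j\to z$ with $g(z_j)\to g(z)$. We denote by $\partial g(z)$ the closed convex hull of the limiting subgradients. At interior points of $K$ near which $g$ is Lipschitz, this is the Clarke subdifferential.

The following facts are essentially known (see [11, 13] for related statements).

**Lemma 1** *Let $g:K\to\mathbb R$ be strongly quasiconvex with modulus $\gamma$.*

*(a) If $p\in\partial g(z)$ and $g(w)<g(z)$, then $\langle p,z-w\rangle\ge\frac\gamma2\|z-w\|^2$.*

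*(b) Let $x\ne y$ in $K$, $g_t:=g((1-t)x+ty)$ and $s\in[0,1[$. If $g_t\ge g_0$ for all $t\in[s,1]$, then $g_1-g_s\ge\frac\gamma4(1-s^2)\|x-y\|^2$. For $s>0$ it suffices to assume $g_s\ge g_0$.*

*(c) If $t\mapsto\Psi(t)-t$ is nondecreasing, then $\Psi\circ g$ is strongly quasiconvex with modulus $\gamma$. So is the maximum of two functions with modulus $\gamma$.*

**Proof.** (a): For a Fréchet subgradient, divide $g(z+t(w-z))-g(z)\le-\frac\gamma2t(1-t)\|w-z\|^2$ by $t$ and let $t\downarrow0$. The result passes to limiting subgradients, since $g(w)<g(z_j)$ for large $j$, and then to their closed convex hull.

(b): For $s\le t<t'\le1$, strong quasiconvexity on $[0,t']$ gives $g_{t'}-g_t\ge\frac\gamma2t(t'-t)\|x-y\|^2$. Sum over partitions of $[s,1]$ with mesh tending to zero. If $s>0$ and $g_s\ge g_0$, then $g_s<\max\{g_0,g_t\}$ for $t>s$, which forces $g_t>g_0$.

(c): The function $\Psi$ is increasing and $\Psi(t-a)\le\Psi(t)-a$ for $a\ge0$. The statement on maxima is immediate. ∎

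**Lemma 2** (cf. [1] and [8, Lemma 2]) *Let $\varphi_k,s_k,\delta_k\ge0$ and $0\le\alpha_k\le\alpha<1$ satisfy $\varphi_{k+1}-\varphi_k+s_k\le\alpha_k(\varphi_k-\varphi_{k-1})+\delta_k$ for all $k \ge 0$. If $\sum_k\delta_k<+\infty$, then $\{\varphi_k\}_k$ converges and $\sum_ks_k<+\infty$.*

## 3 Relaxed-Inertial Algorithm with Local Proximal Steps

Throughout this section we assume the following.

- **(H1)** For every $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is strongly quasiconvex on $K$ with modulus $\gamma>0$.
- **(H2)** There is $\eta>0$ such that $f(x,z)\le f(x,y)+f(y,z)+\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in K$.
- **(H3)** There is a *Minty solution*, that is, $\bar x\in K$ with $f(x,\bar x)\le0$ for all $x\in K$.

The next condition, *hypomonotonicity*, is used only where it is mentioned. It holds for every monotone $f$.

- **(H4)** $f(x,y)+f(y,x)\le2\eta\|x-y\|^2$ for all $x,y\in K$.

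In the proofs and auxiliary results we translate $K$ so that $\bar x=0$, and we set $V(x):=-f(x,0)\ge0$.

**Remark 3** (i) Assumptions (A1)–(A5) of [8] imply (H1)–(H3). Indeed, they give $f(x,x)=0$ and the existence of a solution [8, Section 3], which is a Minty solution by pseudomonotonicity.

(ii) Under (H1)–(H3), $\bar x$ is the unique solution of (EP). If $f(0,w)<0$, then (H2) for $(tw,0,tw)$ and (H1) give $0\le\big(-\frac\gamma2t(1-t)+2\eta t^2\big)\|w\|^2$, which fails for small $t>0$. No $x\ne0$ is a solution, because

$$f(x,x/2)\le-\tfrac\gamma8\|x\|^2. \tag{3.1}$$

---

**Algorithm 1** RIPPA-EP with local proximal steps

**Step 0.** Take $x^0,x^{-1}\in\mathbb R^n$, $z^{-1}\in K$, $\alpha,\rho\in[0,1[$, step sizes $\beta_k>0$ and tolerances $\sigma_k\in[0,1]$. Set $k=0$.

**Step 1.** Choose $\alpha_k\in[0,\alpha]$ and set $y^k=x^k+\alpha_k(x^k-x^{k-1})$. Set

$$v^k=P_K(y^k)\ \ \text{(version P)}\qquad\text{or}\qquad v^k=z^{k-1}\ \ \text{(version L)}.$$

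**Step 2.** Find $z^k\in K$ and $p^k\in\partial f(v^k,\cdot)(z^k)$ with

$$\|\beta_kp^k+z^k-y^k\|\le\sigma_k\|z^k-y^k\|. \tag{3.2}$$

**Step 3.** Choose $\rho_k\in[1-\rho,1+\rho]$ and set $x^{k+1}=(1-\rho_k)y^k+\rho_kz^k$. Increase $k$ and return to Step 1.

---

Let $\Phi_k:=f(v^k,\cdot)+\frac1{2\beta_k}\|\cdot-y^k\|^2$. In Subsection 3.2 we also impose the *descent test*

$$\Phi_k(z^k)\le\Phi_k(z^{k-1}). \tag{D}$$

**Remark 4** (i) Every local minimizer of $\Phi_k$ on $K$ satisfies (3.2) with $\sigma_k=0$. Every descent method started at $z^{k-1}$ satisfies (D). If $f(v^k,\cdot)$ is lower semicontinuous, it is bounded below [11], so $\Phi_k$ has a global minimizer and both requirements can be met.

(ii) If $K$ is affine, $x^0,x^{-1}\in K$ and each $z^k$ is a global minimizer, then version P is the iteration of [8]. Version L needs no projection. It evaluates the problem data at the last proximal point while using a different center, as in [12].

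(iii) The relative error criterion follows [17]. Its combination with a descent condition is modelled on [3].

### 3.1 Convergence Analysis without a Descent Test

We use the abbreviations

$$r_k:=\|z^k\|,\quad u_k:=\|y^k-z^k\|,\quad d_k:=\|x^k-x^{k-1}\|,\quad S_k:=\langle y^k-z^k,z^k\rangle.$$

Expanding squares gives

$$\|x^{k+1}\|^2=\|y^k\|^2-2\rho_kS_k-\rho_k(2-\rho_k)u_k^2, \tag{3.3}$$

$$\|y^k\|^2=(1+\alpha_k)\|x^k\|^2-\alpha_k\|x^{k-1}\|^2+\alpha_k(1+\alpha_k)d_k^2, \tag{3.4}$$

and (3.2) gives

$$|S_k-\beta_k\langle p^k,z^k\rangle|\le\sigma_ku_kr_k,\qquad\beta_k\|p^k\|\le2u_k. \tag{3.5}$$

If $x^k\to0$, then Steps 1 and 3 show that $y^k$, $z^k$ and $v^k$ also tend to $0$.

For $\chi\in[0,1/2[$ we consider the following condition, which has the form of (C3) in [8].

- **(C$_\chi$)** $\xi:=\dfrac{1-2\chi-\rho}{1+\rho}>0$, the sequence $\{\alpha_k\}_k$ is nondecreasing, and $\alpha<\dfrac{\xi}{2+\xi}$.

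In Section 3, the letters $c$ and $C$ denote positive constants that depend only on $\alpha,\rho,\chi$ and may change from line to line. The first estimate is the inertial energy argument of [1, 8].

**Proposition 5** *Under (C$_\chi$) there are numbers $D_k$ such that, for all $k\ge0$,*

$$c(\|x^k\|^2+d_k^2)\le D_k\le C(\|x^k\|^2+d_k^2), \tag{3.6}$$

$$c(r_k^2+u_k^2+d_k^2)\le D_k+D_{k+1}\le C(r_k^2+u_k^2+d_k^2), \tag{3.7}$$

$$D_{k+1}\le D_k-c(d_k^2+u_k^2)-2\rho_k(S_k+\chi u_k^2). \tag{3.8}$$

**Proof.** We have $\xi\le1$, $\alpha<1/3$ and $2\alpha<\xi(1-\alpha)$. Let $\nu$ be the midpoint of $2\alpha$ and $\xi(1-\alpha)$, and put

$$D_k:=\|x^k\|^2-\alpha_k\|x^{k-1}\|^2+\nu d_k^2.$$

Then (3.6) follows from $\|x^{k-1}\|^2\le2\|x^k\|^2+2d_k^2$. The triples $(x^{k-1},x^k,x^{k+1})$ and $(z^k,y^k-z^k,x^k-x^{k-1})$ are linear functions of each other with coefficients bounded by $C$. This gives (3.7).

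By (3.3),

$$\|x^{k+1}\|^2\le\|y^k\|^2-\xi\|x^{k+1}-y^k\|^2-2\rho_k(S_k+\chi u_k^2).$$

Insert (3.4) and the inequality $\|x^{k+1}-y^k\|^2\ge(1-\alpha_k)d_{k+1}^2-\alpha_k(1-\alpha_k)d_k^2$. The resulting coefficient of $d_k^2$ is at most $2\alpha$. As $\alpha_{k+1}\ge\alpha_k$, we obtain

$$D_{k+1}\le D_k-(\nu-2\alpha)(d_k^2+d_{k+1}^2)-2\rho_k(S_k+\chi u_k^2).$$

Since $(1-\rho)u_k\le d_k+d_{k+1}$, this proves (3.8). ∎

The next result shows that, for $\gamma\ge12\eta$, a stationary point whose subgradient points the wrong way is already close to the solution.

**Proposition 6** *Let $\gamma\ge12\eta$ and $\chi:=\big(\frac{7\gamma}{16\eta}-1\big)^{-1/2}$, so that $\chi<\frac12$. Let $v,z\in K$ and $p\in\partial f(v,\cdot)(z)$.*

*(a) $V(z)\ge\frac{3\gamma}{16}\|z\|^2$.*

*(b) If $f(v,0)\ge f(v,z)$, then $\|z\|\le\|z-v\|$.*

*(c) If $\langle p,z\rangle<0$, then $\|z\|\le\chi\|z-v\|$.*

**Proof.** (a): Suppose that the assertion fails somewhere. Then $m:=\inf_{z\ne0}V(z)/\|z\|^2$ equals $\frac\gamma4(1-s_*^2)$ for some $s_*\in\,]\frac12,1]$. Take $s\in\,]\frac12,s_*[$ and $z\neq0$ with $V(z)<\frac\gamma4(1-s^2)\|z\|^2$.

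If $f(z,sz)\ge f(z,0)$, Lemma 1(b) gives $V(z)\ge-f(z,sz)\ge\frac\gamma4(1-s^2)\|z\|^2$, which is false. Hence $f(z,sz)<f(z,0)$, and (H1) on the segment $[0,sz]$ yields

$$f(z,z/2)\le f(z,0)-\tfrac\gamma4\big(s-\tfrac12\big)\|z\|^2.$$

By (H2), $f(z,0)\le f(z,z/2)-\frac m4\|z\|^2+\frac\eta2\|z\|^2$. Adding the two inequalities and letting $s\uparrow s_*$, we get

$$\gamma\big(s_*-\tfrac12\big)+\tfrac\gamma4(1-s_*^2)\le2\eta.$$

The left side increases with $s_*\in[\frac12,1]$, so it is at least $\frac{3\gamma}{16}>2\eta$. This is a contradiction.

(b): By (H2) and (a),

$$f(v,0)-f(v,z)\le-\big(\tfrac{3\gamma}{16}-\eta\big)\|z\|^2+\eta\|z-v\|^2, \tag{3.9}$$

and $\frac{3\gamma}{16}-\eta\ge\eta$.

(c): By Lemma 1(a), $z$ minimizes $f(v,\cdot)$ on the segment $[z,0]$. Lemma 1(b) then gives $f(v,0)-f(v,z)\ge\frac\gamma4\|z\|^2$. Combine this with (3.9). ∎

Our first main result places no upper bound on the step sizes.

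**Theorem 7** *Assume (H1)–(H3) with $\gamma\ge12\eta$. Let $\chi$ be as in Proposition 6 and let $\rho<1-2\chi$. There is $c_0=c_0(\alpha,\rho,\chi)>0$ such that the following holds for version P whenever $\sum_k\beta_k=+\infty$ and $\sigma_k^2\le c_0b_k$ for all $k$, where $b_k:=\min\{1,\gamma\beta_k\}$.*

*(a) If $\sum_k\alpha_k\|x^k-x^{k-1}\|^2<+\infty$, then $x^k$, $y^k$ and $z^k$ converge to $\bar x$.*

*(b) If (C$_\chi$) holds, then the three sequences converge to $\bar x$, and*

$$\|x^k-\bar x\|^2\le C\big(\|x^0-\bar x\|^2+\|x^0-x^{-1}\|^2\big)\prod_{j<k}(1-cb_j).$$

*In particular, the convergence in (b) is R-linear when $\inf_k\beta_k>0$.*

**Proof.** Let $t\in\,]0,1]$ and $c_0\le t^2/16$. We claim that

$$S_k+(\chi+t)u_k^2\ge\tfrac t4b_kr_k^2. \tag{3.10}$$

If $f(v^k,0)<f(v^k,z^k)$, then Lemma 1(a) and (3.5) give $S_k\ge\frac12b_kr_k^2-\frac t8(b_kr_k^2+u_k^2)$, and (3.10) follows.

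Otherwise, since $\|z^k-v^k\|\le u_k$, Proposition 6(b) gives $r_k\le u_k$. If $\langle p^k,z^k\rangle\ge0$, then $S_k\ge-\frac t4u_k^2$ by (3.5). If $\langle p^k,z^k\rangle<0$, then $S_k\ge-u_kr_k\ge-\chi u_k^2$ by Proposition 6(c). In both cases the left side of (3.10) is at least $\frac{3t}4u_k^2\ge\frac t4b_kr_k^2$.

(a): Take $t=(1-2\chi-\rho)/4$. By (3.3) and (3.10),

$$\|x^{k+1}\|^2\le\|y^k\|^2-c(u_k^2+b_kr_k^2)\le\|y^k\|^2-cb_k\|y^k\|^2.$$

By (3.4) and Lemma 2, $\|x^k\|$ converges and $\sum_kb_k\|y^k\|^2<+\infty$. Since $\sum_kb_k=+\infty$ and $\|y^k-x^k\|^2\le\alpha_kd_k^2\to0$, the limit is $0$.

(b): Take $t$ at most one eighth of the constant $c$ in (3.8). Then (3.8), (3.10) and (3.7) give

$$D_{k+1}\le D_k-cb_k(r_k^2+u_k^2+d_k^2)\le(1-cb_k)D_k.$$

The conclusion follows from (3.6). ∎

### 3.2 Sufficient Conditions for Arbitrary Moduli

For small $\gamma/\eta$, stationarity alone does not give convergence (Example 14). The test (D) controls the values $f(z^{k-1},z^k)$, but these do not telescope as they would in a minimization problem. We show that they dominate the increments of a single function, up to an error proportional to the length of the step.

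A *chain* is a finite sequence $\pi=(w_0,\dots,w_N)$ in $K$. Put

$$f(\pi):=\sum_{i<N}f(w_i,w_{i+1}),\qquad\ell(\pi):=\sum_{i<N}\|w_i-w_{i+1}\|,$$

$$A(\pi):=\sum_{i<N}\|w_i-w_{i+1}\|\,(\|w_i\|+\|w_{i+1}\|).$$

The next proof is a discrete form of the argument behind Young's integral estimate [19].

**Lemma 8** *Every chain satisfies $f(w_0,w_N)\le f(\pi)+4\eta\,\ell(\pi)^2$. If $w_N=0$, then also*

$$f(w_0,0)\le f(\pi)+42\eta A(\pi).$$

**Proof.** We prove both statements by induction on $N$. The case $N=0$ is trivial.

For the first, let $\ell=\ell(\pi)$. Choose an edge $(w_j,w_{j+1})$, of length $m$, such that the subchains before and after it have lengths $\ell_1,\ell_2\le\ell/2$. Apply (H2) to $(w_0,w_j,w_N)$ and to $(w_j,w_{j+1},w_N)$, and apply the induction hypothesis to the two subchains. This gives

$$f(w_0,w_N)-f(\pi)\le\eta\big[\ell_1^2+(\ell-\ell_1)^2\big]+\eta\big[m^2+\ell_2^2\big]+4\eta(\ell_1^2+\ell_2^2)\le4\eta\ell^2.$$

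For the second, let $R=\|w_0\|$, so that $\ell(\pi)\ge R$. Let $j\ge1$ be the least index for which $\pi'=(w_0,\dots,w_j)$ has length $\ell\ge R/2$, and let $m=\|w_{j-1}-w_j\|$. Then $\ell\le R/2+m$, and $\|w_i\|\ge R/2$ for $i<j$. Hence $A(\pi')\ge\ell R/2$, and also $A(\pi')\ge m^2$. It follows that

$$\ell^2\le\tfrac12\ell R+\ell m\le\tfrac32A(\pi')+\tfrac12\ell^2,$$

so $\ell^2\le3A(\pi')$. Since $\|w_j\|\le R+\ell\le3\ell$, (H2) and the first statement give

$$f(w_0,0)\le f(w_0,w_j)+f(w_j,0)+10\eta\ell^2\le f(\pi')+42\eta A(\pi')+f(w_j,0).$$

Now apply the induction hypothesis to $(w_j,\dots,w_N)$. ∎

We obtain the potential by optimizing over chains, as in Rockafellar's integration of cyclically monotone operators [16].

**Proposition 9** *There is $P:K\to[0,+\infty[$ such that, for all $x,z\in K$,*

$$V(x)\le P(x)\le V(x)+42\eta\|x\|^2, \tag{3.11}$$

$$P(z)-P(x)\le f(x,z)+84\eta\|x-z\|(\|x\|+\|z\|). \tag{3.12}$$

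**Proof.** Let $I(x)$ be the infimum of $f(\pi)+42\eta A(\pi)$ over all chains from $x$ to $0$, and put $P(x):=42\eta\|x\|^2-I(x)$. Lemma 8 and the chain $(x,0)$ show that $f(x,0)\le I(x)\le f(x,0)+42\eta\|x\|^2$, which is (3.11). Prefixing $x$ to chains that start at $z$ gives

$$I(x)-I(z)\le f(x,z)+42\eta\|x-z\|(\|x\|+\|z\|).$$

Together with $\|z\|^2-\|x\|^2\le\|x-z\|(\|x\|+\|z\|)$, this proves (3.12). ∎

We also need an estimate for short steps. From now on, $\kappa:=1+\eta/\gamma$.

**Proposition 10** *Let $v,z\in K$ with $\|z-v\|\le\|z\|/(8\kappa)$, and let $p\in\partial f(v,\cdot)(z)$. Then*

$$\langle p,z\rangle\ge\frac{\gamma}{8\kappa}\|z\|^2, \tag{3.13}$$

$$\langle p,z\rangle\ge\frac\gamma{12}\|z\|^2-\|p\|\|z-v\|+\min\{f(v,z),0\}. \tag{3.14}$$

**Proof.** We may assume $r:=\|z\|>0$. Let $t=1/(4\kappa)$ and $w=(1-t)z$. Then $t\le\frac14$, $\eta t\le\frac\gamma4$ and $\|z-v\|\le tr/2$. By (H1) and (H3), $f(z,w)\le-\frac38\gamma tr^2$. Hence (H2) gives

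$$f(v,w)-f(v,z)\le-\tfrac38\gamma tr^2+\tfrac54\eta t^2r^2<0,$$

and Lemma 1(a) yields (3.13).

Both $\|v\|$ and $\|2z-v\|$ are at least $\frac78r$. If $f(v,z)\le-\frac\gamma8\|v\|^2$, the right side of (3.14) is nonpositive, so (3.13) applies. Otherwise $f(v,v/2)<f(v,z)$ by (3.1). Lemma 1(a) then gives

$$\langle p,2z-v\rangle\ge\tfrac\gamma4\|2z-v\|^2\ge\tfrac\gamma{12}r^2,$$

which implies (3.14). ∎

Our second main result assumes no relation between $\gamma$ and $\eta$.

**Theorem 11** *Assume (H1)–(H3). For version L put $\mu:=\gamma$. For version P assume also (H4) and put $\mu:=\gamma^2/(\gamma+\eta)$. Let $\{\alpha_k\}_k$ be nondecreasing and $\alpha<(1-\rho)/(3+\rho)$. There is $c_0=c_0(\alpha,\rho)>0$ such that, if (D) holds for all $k$ and*

$$\beta_k\le\frac{c_0\,\mu\gamma}{(\gamma+\eta)^3},\qquad\beta_k\le(1+c_0)\beta_{k+1},\qquad\sigma_k^2\le c_0\mu\beta_k,\qquad\sum_k\beta_k=+\infty, \tag{3.15}$$

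*then $x^k$, $y^k$ and $z^k$ converge to $\bar x$.*

*If moreover $\beta_k\equiv\beta$, the following hold for some $a>0$.*

*(a) $\min_{j\le k}\|x^j-\bar x\|=O(e^{-a\sqrt k})$.*

*(b) If $|f(x,\bar x)|\le M\|x-\bar x\|^s$ near $\bar x$, for some $M>0$ and $s\in\,]0,2]$, then $\|x^k-\bar x\|=O(e^{-a\sqrt k})$.*

*(c) If, for some $M>0$, $f(v,z)-f(v,\bar x)\le M(\|p\|^2+\|z-\bar x\|^2)$ for all $v,z\in K$ near $\bar x$ and all $p\in\partial f(v,\cdot)(z)$, then $\|x^k-\bar x\|=O(e^{-ak})$.*

**Proof.** The assumption on $\alpha$ is (C$_0$), so Proposition 5 applies with $\chi=0$. We take $c_0\le1$ and reduce it finitely many times. No other constant depends on $c_0$. By (3.15), $\eta\beta_k\le c_0$ and $\kappa\mu\beta_k\le1$.

*Step 1: the effect of inertia and relaxation.* Put $a_k:=\|y^k-z^{k-1}\|$, $\hat d_k:=\alpha d_k/\sqrt{1+\rho}$ and

$$T_k:=a_k^2+\hat d_k^2,\qquad U_k:=u_k^2+\hat d_k^2,\qquad N_k:=T_k+U_k.$$

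The update rules give $d_{k+1}\le\alpha d_k+(1+\rho)u_k$ and $a_{k+1}\le\rho u_k+\alpha d_{k+1}$. Thus, componentwise,

$$\begin{pmatrix}a_{k+1}\\ \hat d_{k+1}\end{pmatrix}\le\begin{pmatrix}\rho+\alpha(1+\rho)&\alpha\sqrt{1+\rho}\\ \alpha\sqrt{1+\rho}&\alpha\end{pmatrix}\begin{pmatrix}u_k\\ \hat d_k\end{pmatrix}.$$

This symmetric matrix has determinant $\alpha\rho\ge0$ and trace $\lambda:=\rho+\alpha(2+\rho)\in[0,1[$. Its norm is therefore at most $\lambda$, and $T_{k+1}\le\lambda^2U_k$. Fix $\tau\in\,]0,1[$ with $(1+\tau)^2\lambda^2\le1-\tau$, and let $c_0\le\tau$. Then

$$\frac{T_k-U_k}{2\beta_k}+\frac{1+\tau}{2\beta_{k+1}}T_{k+1}\le\frac{1+\tau}{2\beta_k}T_k-\frac{\tau}{2\beta_k}N_k. \tag{3.16}$$

*Step 2: the potential.* Let $G_k:=\Phi_k(z^{k-1})-\Phi_k(z^k)\ge0$. By the definition of $\Phi_k$,

$$f(v^k,z^k)-f(v^k,z^{k-1})=\frac{T_k-U_k}{2\beta_k}-G_k. \tag{3.17}$$

In version L, the left side equals $f(z^{k-1},z^k)$. In version P we have $\|v^k-z^{k-1}\|\le a_k$ and $\|v^k-z^k\|\le u_k$. Then (H2) for $(z^{k-1},v^k,z^k)$ and (H4) show that $f(z^{k-1},z^k)$ exceeds the left side of (3.17) by at most $3\eta N_k$. In both versions, $\|z^k-z^{k-1}\|$ and $\|z^k-v^k\|$ are at most $\sqrt{2N_k}$.

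Set $W_k:=P(z^{k-1})+\frac{1+\tau}{2\beta_k}T_k\ge0$. By (3.12) and (3.16),

$$W_{k+1}\le W_k-G_k-\frac\tau{2\beta_k}N_k+C\eta N_k+C\eta r_k\sqrt{N_k}.$$

For small $c_0$, Young's inequality and $\eta\beta_k\le c_0$ give a constant $C_1=C_1(\alpha,\rho)$ with

$$W_{k+1}\le W_k-G_k-\frac\tau{4\beta_k}N_k+C_1\eta^2\beta_kr_k^2. \tag{3.18}$$

*Step 3: the distance to the solution.* We claim that

$$S_k\ge\frac{\mu\beta_k}{24}r_k^2-C\kappa N_k-\beta_kG_k. \tag{3.19}$$

If $\|z^k-v^k\|>r_k/(8\kappa)$, then $r_k\le C\kappa\sqrt{N_k}$. Hence $S_k\ge-u_kr_k\ge-C\kappa N_k$ and $\mu\beta_kr_k^2\le C\kappa N_k$, which proves (3.19).

Otherwise Proposition 10 applies and gives

$$\beta_k\langle p^k,z^k\rangle\ge\frac{\mu\beta_k}{12}r_k^2-CN_k-\beta_kG_k.$$

For version P this follows from (3.13), since $\mu=\gamma/\kappa$. For version L it follows from (3.14) and (3.5), since $\beta_kf(v^k,z^k)\ge-\frac12N_k-\beta_kG_k$ by (3.17). Now (3.19) follows from (3.5) and $\sigma_ku_kr_k\le\frac{\mu\beta_k}{24}r_k^2+6u_k^2$.

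Inserting (3.19) in (3.8), we obtain $c_2,C_2>0$, depending only on $\alpha$ and $\rho$, with

$$D_{k+1}\le D_k-c_2(d_k^2+\mu\beta_kr_k^2)+C_2\kappa N_k+4\beta_kG_k. \tag{3.20}$$

*Step 4: convergence.* Let

$$c_1:=\min\Big\{1,\frac{c_2}{2C_1}\Big\},\qquad\theta:=\frac{c_1\mu}{(\gamma+\eta)^2},\qquad E_k:=D_k+\theta W_k.$$

Then $\theta C_1\eta^2\le c_2\mu/2$, and $\beta_k\le\kappa\beta_k\le(c_0/c_1)\theta$ by (3.15). For small $c_0$ we therefore have $\beta_k\le\theta$ and

$$C_2\kappa N_k+4\beta_kG_k\le J_k:=\frac{\tau\theta}{8\beta_k}N_k+\frac\theta2G_k.$$

Put $R_k:=r_k^2+d_k^2+\theta N_k/\beta_k$. Adding $\theta$ times (3.18) to (3.20) yields

$$E_k-E_{k+1}\ge\frac{c_2}2(d_k^2+\mu\beta_kr_k^2)+J_k\ge c\mu\beta_kR_k. \tag{3.21}$$

Since $E_k\ge0$, both $\sum_kJ_k$ and $\sum_k\beta_kR_k$ are finite. By (3.20), $D_{k+1}\le D_k+J_k$, so $\{D_k\}_k$ converges. By (3.7), $D_k\le CR_k$. As $\sum_k\beta_k=+\infty$, the limit is $0$, and hence $x^k\to0$.

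*Step 5: rates.* Let $\beta_k\equiv\beta$ and $e_k:=f(v^k,z^k)-f(v^k,0)$. By (H2), $V(z^k)\le e_k+\eta(2N_k+r_k^2)$. Using (3.7), (3.11), $\theta\eta\le1$ and $T_{k+1}\le N_k$, we get

$$E_{k+1}\le CR_k+\theta e_k. \tag{3.22}$$

Under the assumption of (c), (3.5) gives $e_k=O(R_k)$ for large $k$. Then (3.21) and (3.22) show that $E_k$ decreases geometrically, which proves (c).

In general, there is $q\in\,]0,1[$ such that

$$e_k\le0\ \Longrightarrow\ E_{k+1}\le qE_k,\qquad\qquad e_k>0\ \Longrightarrow\ D_{k+1}\le qD_k.$$

The first implication follows from (3.21) and (3.22). For the second, Lemma 1(a) and (3.5) give

$$S_k\ge\tfrac12\mu\beta r_k^2-\tfrac12\sqrt{c_0}\,(\mu\beta r_k^2+u_k^2),$$

and we apply (3.8) and (3.7) with $c_0$ small.

Split $\{0,\dots,m^2-1\}$ into $m$ blocks of $m$ consecutive indices. Recall that $D_k\le E_k$ and that $\{E_k\}_k$ is nonincreasing. If every block contains an index with $e_k\le0$, then $E_{m^2}\le q^mE_0$. Otherwise $e_k>0$ throughout some block, and its last index $j$ satisfies $D_j+D_{j+1}\le2q^{m-1}E_0$. This proves (a).

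Under the assumption of (b), relations (3.7) and (3.11) and the boundedness of $\{D_k\}_k$ give $E_{j+1}=O\big((D_j+D_{j+1})^{s/2}\big)$. Hence $E_{m^2}=O(q^{ms/2})$ in both cases, which proves (b). ∎

**Remark 12** (i) The admissible step sizes are of order $\gamma^2/(\gamma+\eta)^3$ for version L and $\gamma^3/(\gamma+\eta)^4$ for version P. When $\alpha=\rho=0$ and $z^{-1}=x^0$, the two versions coincide. The first bound then applies and (H4) is not needed.

(ii) Theorem 11 admits all inertial and relaxation parameters allowed by (C2) and (C3) in [8]. The range in Theorem 7 can be smaller than the one obtained in [8] for global minimizers.

(iii) The assumption in (c) holds when the functions $f(v,\cdot)$ are weakly convex with a common constant. It also holds for $f(x,y)=\sqrt{\|y\|}-\sqrt{\|x\|}$ on a ball centered at the origin.

## 4 Applications and Examples

### 4.1 Mixed variational inequalities

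If $T$ is $L$-Lipschitz, both bifunctions in (1.1) satisfy (H2) and (H4) with $\eta=L/2$. Indeed, $f(x,z)-f(x,y)-f(y,z)$ equals $\langle T(x)-T(y),z-y\rangle$ and $\langle x-y,T(z)-T(y)\rangle$, respectively, while $f(x,y)+f(y,x)=-\langle T(x)-T(y),x-y\rangle$. With vanishing step sizes, the moduli need not be known.

**Corollary 13** *Let $f$ be as in (1.1), with $T$ Lipschitz, and assume (H1) and (H3). Let $\{\alpha_k\}_k$ be nondecreasing and $\alpha<(1-\rho)/(3+\rho)$. Suppose that (D) holds for all $k$ and that*

$$\beta_k\to0,\qquad\beta_k/\beta_{k+1}\to1,\qquad\sigma_k^2/\beta_k\to0,\qquad\sum_k\beta_k=+\infty.$$

*Then the iterates of either version of Algorithm 1 converge to the unique solution.*

**Proof.** Condition (3.15) holds from some index on. Apply Theorem 11 from that index. ∎

The step sizes $\beta_k=1/(8k+4)$ used in [8, Example 26] are of this kind.

### 4.2 Sharpness of the hypotheses

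We first show that (D) cannot be removed from Theorem 11, whatever the step sizes.

**Example 14** On $K=\mathbb R$, let

$$f(x,y):=(x+y)^2-4x^2+\psi(x,y),\qquad\psi(x,y):=\min\{|x|^{3/2}|x+y|^{1/2}-x^2,\,0\}.$$

The quadratic part equals $2x(y-x)+y^2-x^2$, so it is monotone and satisfies (H2) with constant $1$. If $\psi(x,y)\ne0$, then $|x+y|<|x|<|x-y|$. Hence $-|x-y|^2\le\psi(x,y)\le0$ everywhere. Thus $f$ is continuous and monotone, and by Lemma 1(c) it satisfies (H1)–(H4) with $\gamma=\eta=2$ and $\bar x=0$.

For $x\ne0$ and every $\beta>0$, the square root makes $-x$ a strict local minimizer of $f(x,\cdot)+\frac1{2\beta}|\cdot-x|^2$. So Algorithm 1 with $\alpha=\rho=\sigma_k=0$ can generate $x^k=(-1)^kx^0$.

Our last result shows that the exponent of $\gamma$ in the bound $c_0\gamma^2/(\gamma+\eta)^3$ cannot be lowered.

**Theorem 15** *There are absolute constants $\eta,\gamma_0,C_0>0$ with the following property. Whenever*

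$$0<\gamma\le\gamma_0,\qquad C_0\gamma^2\log^2(1/\gamma)\le\beta\le\gamma,$$

*there is a bifunction on a disc in $\mathbb R^2$, lower semicontinuous in its second variable and satisfying (H1)–(H4), for which Algorithm 1 with $\alpha=\rho=\sigma_k=0$ and $\beta_k\equiv\beta$ admits a nonconstant periodic sequence. Along this sequence, each $z^k$ is a strict local minimizer of $\Phi_k$ and satisfies (D).*

**Proof.** The iterates will travel once around the origin while drifting slightly inwards. They will then cross a downward jump of $f$, which allows a step back to the starting point.

In this proof $c$ and $C$ are absolute constants, $\gamma$ is sufficiently small, $\varepsilon:=\gamma\log(1/\gamma)$ and $K:=\{w\in\mathbb R^2:\|w\|\le2\}$.

*Step 1: a function with a jump.* Define

$$B(w):=-1+4\big((-w_1)^+\big)^2+\tfrac\gamma2\|w\|^2,\qquad Q(w):=-w_2+\tfrac\gamma2\|w\|^2,$$

$$\Gamma:=\max\{aB+bQ:\ a,b\ge0,\ a^2+b^2=1\}.$$

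All three are strongly convex with modulus $\gamma$. Let $Z:=\{\Gamma\le0\}=\{B\le0,\,Q\le0\}$. Outside $Z$ we have $\Gamma=\sqrt{(B^+)^2+(Q^+)^2}$.

Let $\Psi_s(t):=t$ for $t>-s$ and $\Psi_s(t):=t-2$ otherwise. Put $h:=\max\{B,\Psi_0\circ\Gamma\}$. By Lemma 1(c), $h$ is strongly quasiconvex with modulus $\gamma$. It equals $B$ on $\{Q\le0\}$ and $\Gamma$ outside $Z$, and its unique minimizer is $0$.

For $x\ne0$ let $\phi=\phi(x)\in[0,2\pi[$ be the polar angle, and put

$$\delta(x):=\min\{\phi,2\pi-\phi,1\},\qquad\mathcal O:=\{x:\ \tfrac34<\|x\|<\tfrac54,\ \delta(x)>\varepsilon/2\}.$$

Suppose that $x\in\mathcal O$, $Q(x)\ge0$ and $\Gamma(x)\le0.1$. Then $-0.1\le x_2\le\gamma$, so $|x_1|>0.7$, and $B(x)\le0.1$ forces $x_1>0.7$. The condition $\delta(x)>\varepsilon/2$ now forces $x_2<0$. Hence $B(x)<0<Q(x)$ and $h(x)=Q(x)\ge|x_2|\ge c\delta(x)$.

It follows that $\mathcal O$ is covered by the open sets $\{Q<0\}$, $\{B<0<Q\}$ and $\{\Gamma>0.1\}$. So $\nabla h$ exists on $\mathcal O$, where it is bounded and locally Lipschitz with an absolute constant. It also follows that

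$$x\in\mathcal O,\ Q(x)>0\ \Longrightarrow\ h(x)\ge c\delta(x). \tag{4.1}$$

*Step 2: a rotating field.* Let $e(x):=(-\sin\phi,\cos\phi)$ and

$$F(x):=\gamma x-\min\{\phi,1\}\,e(x).$$

On $\mathcal O$ we have $\nabla h(x)=\gamma x$ for $\phi\le1$, and $\nabla h(x)=\gamma x-(0,1)$ for $\phi\ge2\pi-1$. Therefore $\|F-\nabla h\|\le C\delta$ on $\mathcal O$.

Fix a Lipschitz function $\zeta_0$ with values in $[0,1]$ that equals $1$ on $[0.9,1]$ and vanishes outside $]0.8,1.2[$. On $\mathcal O$ define

$$\zeta(x):=\zeta_0(\|x\|)\min\{1,(\delta(x)/\varepsilon-1)^+\},\qquad\omega:=\zeta\,(F-\nabla h),$$

and extend both by zero. Then $\|\omega\|\le C\delta$. The second factor of $\zeta$ has slope $O(1/\varepsilon)$, but it varies only where $\|F-\nabla h\|=O(\varepsilon)$. Hence $\omega$ is Lipschitz on $K$ with an absolute constant. By Subsection 4.1,

$$f_0(x,w):=h(w)-h(x)+\langle\omega(x),w-x\rangle$$

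satisfies (H2) and (H4) with an absolute constant. The same is then true of every $f$ with

$$|f(x,w)-f_0(x,w)|\le C\|w-x\|^2,\quad\forall x,w\in K. \tag{4.2}$$

*Step 3: the bifunction.* If $\zeta(x)=0$, set $f(x,w):=h(w)-h(x)$. If $\zeta(x)>0$, let

$$\ell_x(w):=\langle\nabla h(x)+\omega(x),w-x\rangle+\tfrac\gamma2\|w-x\|^2.$$

Put $\tilde\ell_x:=\ell_x$ when $Q(x)\le0$, and $\tilde\ell_x:=\Psi_{h(x)/2}\circ\ell_x$ when $Q(x)>0$. Then set

$$f(x,w):=\max\{\tilde\ell_x(w),\ h(w)-h(x)-\delta(x)^2\}. \tag{4.3}$$

Each $f(x,\cdot)$ is lower semicontinuous, and (H1) holds by Lemma 1(c). For $x\in\mathcal O$ we have $\langle F(x),x\rangle=\gamma\|x\|^2$, and $\langle\nabla h(x),x\rangle\ge\frac\gamma2\|x\|^2$ by Lemma 1(a). Since $\nabla h+\omega$ is a convex combination of $F$ and $\nabla h$, we get $\ell_x(0)\le0$. Hence (H3) holds with $\bar x=0$.

We verify (4.2) when $\zeta(x)>0$, writing $\delta=\delta(x)$. For a small absolute $c_3>0$, the ball $\{\|w-x\|\le c_3\delta\}$ lies in $\mathcal O$. On this ball,

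$$|\ell_x(w)-h(w)+h(x)|\le C\delta\|w-x\|\le\delta^2,$$

and $\tilde\ell_x=\ell_x$ by (4.1). Thus

$$f(x,w)=\ell_x(w)\quad\text{for }\|w-x\|\le c_3\delta, \tag{4.4}$$

and (4.2) holds there by Taylor's formula.

Now let $\|w-x\|>c_3\delta$. The second entry of (4.3) is within $C\|w-x\|^2$ of $f_0(x,w)$, so it suffices to bound $\tilde\ell_x(w)$ from above.

If $Q(x)\le0$, then $h\ge B$ with equality at $x$. So $\nabla h(x)=\nabla B(x)$, and the strong convexity of $B$ gives $\ell_x(w)\le f_0(x,w)$.

If $Q(x)>0$, the strong convexity of $\Gamma$ gives

$$\ell_x(w)\le\Gamma(w)-h(x)+\langle\omega(x),w-x\rangle.$$

Since $h=\Gamma$ outside $Z$ and $h\ge\Gamma-2$ everywhere, we have $\tilde\ell_x(w)\le f_0(x,w)$ unless $w\in Z$ and $\ell_x(w)>-h(x)/2$. In that case, $h(x)/2<\|\omega(x)\|\|w-x\|\le Ch(x)\|w-x\|$ by (4.1). That is,

$$w\in Z,\ \ \ell_x(w)>-h(x)/2\ \Longrightarrow\ \|w-x\|\ge c. \tag{4.5}$$

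As $f$ and $f_0$ are bounded by an absolute constant, (4.2) holds in this case too.

*Step 4: one turn.* Start from $x^0=z^{-1}=(\cos2\varepsilon,\sin2\varepsilon)$. As long as $0.9\le\|x^k\|\le1$ and $2\varepsilon\le\phi(x^k)\le2\pi-3\varepsilon$, we have $\zeta(x^k)=1$. We then take the minimizer of $\ell_{x^k}+\frac1{2\beta}\|\cdot-x^k\|^2$, namely

$$x^{k+1}=z^k=\frac{x^k+\beta\min\{\phi(x^k),1\}\,e(x^k)}{1+\beta\gamma}.$$

We have $\|x^{k+1}-x^k\|\le2\beta<c_3\varepsilon$. By (4.4), this point is a strict local minimizer of $\Phi_k$ and satisfies (D).

Since $\beta\le\gamma$, we have $e^{-\beta\gamma}\|x^k\|\le\|x^{k+1}\|\le1$. The angle increases by an amount between $\frac\beta2\min\{\phi(x^k),1\}$ and $2\beta$. Hence there are at most $C\beta^{-1}\log(1/\gamma)$ such steps, and during them the norm stays above $e^{-C\varepsilon}>0.9$. The process therefore ends at a point $\hat x$ with

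$$2\pi-3\varepsilon<\phi(\hat x)<2\pi-2\varepsilon,\qquad\zeta(\hat x)=1,\qquad\|\hat x-x^0\|\le C_3\varepsilon,$$

where $C_3$ is an absolute constant.

*Step 5: closing the orbit.* We modify only $f(\hat x,\cdot)$. In (4.3), replace $h(w)$ by $h^*(w):=\max\{B^*(w),\Psi_0(\Gamma(w))\}$, where

$$B^*(w):=B(x^0)+\tfrac\gamma2\|w-x^0\|^2+\min\{\|w-x^0\|^{1/2},\varepsilon^2\}.$$

Since $-1\le B^*<0$ on $K$, we have $h^*=h$ outside $Z$ and $h^*=B^*$ on $Z$. Lower semicontinuity and (H1) persist. So does (H3), because $h^*(0)<0<h(\hat x)$.

For $w\in Z$ we have $w_2\ge0$, so $\|w-\hat x\|\ge\varepsilon$. Consequently,

$$|B^*(w)-B(w)|\le\gamma\|w-x^0\|+\varepsilon^2+4\big((-w_1)^+\big)^2\le C\|w-\hat x\|^2,$$

and (4.2) persists as well.

Finally, $x^0\in Z$ and $\|x^0-\hat x\|\le C_3\varepsilon$, so (4.5) gives $\tilde\ell_{\hat x}(x^0)\le-2$. Therefore

$$f(\hat x,x^0)=B(x^0)-h(\hat x)-\delta(\hat x)^2=-1+O(\varepsilon)\le-\tfrac12,$$

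$$f(\hat x,w)\ge f(\hat x,x^0)+\min\{\|w-x^0\|^{1/2},\varepsilon^2\},\quad\forall w\in K.$$

The second inequality shows that $x^0$ is a strict local minimizer of $f(\hat x,\cdot)+\frac1{2\beta}\|\cdot-\hat x\|^2$. The first shows that it passes the test (D) when $\beta\ge C_3^2\varepsilon^2$. With $C_0:=C_3^2$, the iteration can thus return from $\hat x$ to $x^0$. ∎

## 5 Conclusions

For Lipschitz-type, strongly quasiconvex equilibrium problems with a Minty solution, the relaxed-inertial proximal point method does not need global solutions of its subproblems. Within the parameter ranges above, approximate stationarity suffices when $\gamma\ge12\eta$. For arbitrary moduli it suffices together with a descent test and small steps, provided the first variable is lagged or the bifunction is hypomonotone.

Several questions remain open. We do not know whether (H4) and the smaller step size bound are necessary for version P, or whether the exponent $\sqrt k$ in Theorem 11 can be improved. Also, the bifunction in Theorem 15 is discontinuous and is not claimed to be pseudomonotone, so larger steps may be admissible in those narrower classes.
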